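\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Bcal}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Support Found by the Extrapolated Iteratively Reweighted $\ell_1$ Method Can Change Infinitely Often with the Extrapolation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extrapolated iteratively reweighted $\ell_1$ method identifies a support after finitely many iterations, and experiments suggest that a larger extrapolation coefficient $\alpha$ makes this support smaller. We study how the support depends on $\alpha$ for $\ell_p$-regularized least squares, $0<p<1$. For almost every observation vector, the values of $\alpha$ at which it changes form a countable set of finite Cantor--Bendixson rank. This set is finite on each $[0,\bar\alpha]\subset[0,1)$ if, in addition, the columns of the matrix are orthogonal. Our lower bounds hold when the initial smoothing parameter is small relative to the regularization parameter. For every matrix with two columns that are neither orthogonal nor parallel, there is an open set of observations and initial points on which the number of nonzeros rises and falls infinitely often in a prescribed interval of $\alpha$. Arbitrarily large finite ranks occur as the dimension grows. Moreover, with such a matrix and a suitable initial point fixed, the number of nonzeros has infinite pseudo-dimension, and no distribution-free sample size suffices to tune $\alpha$ for support recovery.
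\end{abstract}

\section{Introduction}

Sparse solutions of linear systems are often computed from the problem
\begin{equation}\tag{P}\label{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\|x\|_p^p,\qquad f(x):=\tfrac12\|Ax-b\|^2,
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, $\lambda>0$ and $p\in(0,1)$. Iteratively reweighted $\ell_1$ methods \cite{CWB,Lu} replace the penalty by a weighted $\ell_1$ norm, with a smoothing parameter that keeps the weights finite. Yu and Pong \cite{YP} added extrapolation for Lipschitz penalties. Wang, Zeng and Wang \cite{WZW} combined extrapolation with a smoothing parameter that tends to zero. They proved that the support of their iterates is eventually constant, and that the iterates converge under a Kurdyka--\L ojasiewicz assumption.

Since \eqref{P} is nonconvex, the extrapolation coefficient $\alpha$ can affect which solution is found. Section 5.2 of \cite{WZW} examines this numerically. It reports sparser solutions for larger $\alpha$, and it selects $\alpha$ by comparing a few values on random instances. We ask how much of this can be turned into a theorem. Call $\alpha$ a \emph{breakpoint} if the final support is not constant near $\alpha$. Even without monotonicity, one might expect finitely many breakpoints, because the method decreases a Lyapunov function and \eqref{P} has finitely many local minimizers \cite{HLMY}. Our results are as follows.
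\begin{enumerate}
\item For almost every $b$, the set of breakpoints is countable, and it becomes empty after its isolated points are removed finitely many times. If the columns of $A$ are also orthogonal, it is finite in each $[0,\bar\alpha]\subset[0,1)$ (Theorem~\ref{thm.upper}).
\item If two columns of $A$ are neither orthogonal nor parallel, then any prescribed interval contains infinitely many breakpoints for an open set of pairs $(b,x^0)$. For almost every $A$ and $2\le d\le\min\{m,n\}$, there is such an open set on which breakpoints survive $d-1$ removals, and the sparsity of the $N$th iterate changes $\Omega(N^{d-1})$ times (Theorem~\ref{thm.lower}).
\item With two such columns and a suitable fixed $x^0$, there is an infinite sequence of coefficients along which every pattern of one-sparse and two-sparse outputs is produced by some $b$ (Theorem~\ref{thm.shatter}). Consequently no sample size guarantees a good choice of $\alpha$ for support recovery (Corollary~\ref{cor.tune}).
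\end{enumerate}
Items 2 and 3 require $\lambda/(\epsilon^0)^{2-p}$ to be large, where $\epsilon^0$ is the initial smoothing parameter. The theory in \cite{WZW} allows this regime. Our results cover the matrices and the step size of the experiments there, but we make no claim about the values $\lambda=0.05$, $\epsilon^0=1$, or about typical random instances.

The closest earlier bounds concern convex problems and are finite. For a matrix of full column rank, the Lasso path has at most $(3^n+1)/2$ pieces, and this number is attained \cite{MY}. Tuning the elastic net has pseudo-dimension $\Theta(n)$ \cite{BKST,BNS}, in the learning framework of Gupta and Roughgarden \cite{GR}. Fractal boundaries between convergence and divergence have been found for gradient descent with large steps \cite{SD,LM}. Here the step size is a standard one, and item 1 rules out an uncountable boundary for generic $b$. The breakpoints are caused by saddle points, whose avoidance by damped reweighted methods is studied in \cite{BHWY}. The picture behind item 2, in which basins accumulate on the stable manifold of a saddle, is classical \cite{Palis}. We show that the unbounded weights of the $\ell_p$ penalty produce it for every matrix of the stated kind. We know of no earlier result of this type for a reweighted method.

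\subsection{Notation}
We write $[d]=\{1,\dots,d\}$, $e_j$ for the $j$th unit vector, and $\Pi_j=I-e_je_j^T$. Norms are Euclidean or spectral unless indicated, and $\|x\|_0$ counts nonzeros. Intervals have positive length. For a relatively closed set $\Bcal\subset[0,1)$, put $\Bcal^{(0)}=\Bcal$ and let $\Bcal^{(j+1)}$ be the set of non-isolated points of $\Bcal^{(j)}$. The least $j$ with $\Bcal^{(j)}=\emptyset$, if there is one, is the \emph{Cantor--Bendixson rank} of $\Bcal$. A set of finite rank is countable.

We often use the following consequence of the intermediate value theorem. If the range of a continuous function on an interval contains $[u,v]$, then some compact subinterval is mapped exactly onto $[u,v]$.

\subsection{Stable manifolds}
We need the analytic stable manifold theorem with parameters, for maps that may be noninvertible.

\begin{lemma}\label{lem.sm}
Let $\Phi(z,\theta)$ be real analytic near $(z_*,\theta_*)$, with $\Phi(z_*,\theta_*)=z_*$. Suppose $W=\partial_z\Phi(z_*,\theta_*)$ has no eigenvalue of modulus one, and let $P$ be its spectral projection for the eigenvalues inside the unit circle. Then there are arbitrarily small open neighborhoods $U$ of $z_*$ and $\Theta$ of $\theta_*$, and an analytic map $Z=(Z^k)_{k\ge0}:PU\times\Theta\to\ell^\infty$, with these properties.
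\begin{enumerate}
\item[(i)] $Z(\zeta,\theta)$ is an orbit of $\Phi(\cdot,\theta)$ with $PZ^0=\zeta$. It converges to the unique fixed point near $z_*$.
\item[(ii)] For $\theta\in\Theta$, every orbit of $\Phi(\cdot,\theta)$ contained in $U$ has this form.
\end{enumerate}
\end{lemma}

\begin{proof}
Following Irwin \cite{Irwin}, apply the analytic implicit function theorem to the equations $Pz^0=\zeta$ and $z^{k+1}=\Phi(z^k,\theta)$. The linearized equations $Pz^0=\zeta$, $z^{k+1}-Wz^k=v^k$ have the unique bounded solution
\[
z^k=W^k\zeta+\sum_{l<k}W^{k-1-l}Pv^l-\sum_{l\ge k}(W|_{\ker P})^{k-1-l}(I-P)v^l,
\]
which converges whenever $(v^k)$ does. The theorem therefore applies both in $\ell^\infty$ and in its subspace of convergent sequences.
\end{proof}

Put $h(z,\theta)=z-Z^0(Pz,\theta)\in\ker P$. The orbit of $z\in U$ converges to the fixed point if $h(z,\theta)=0$, and leaves $U$ otherwise.

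\section{The method and its basic properties}

Algorithm~\ref{alg} is the method of \cite{WZW} with a constant coefficient and a scalar, geometrically decreasing smoothing parameter. The conditions on its inputs are assumed throughout. A \emph{run} is a sequence that it generates.

\begin{algorithm}[ht]
\caption{Extrapolated iteratively reweighted $\ell_1$ method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha\in[0,1)$, $\mu\in(0,1)$, $\epsilon^0>0$, $\beta>0$ with $\beta\ge\|A\|^2$, and $x^{-1}=x^0$.
\FOR{$k=0,1,2,\dots$}
\STATE $w_i^k=p(|x_i^k|+\epsilon^k)^{p-1}$, \quad $y^k=x^k+\alpha(x^k-x^{k-1})$, \quad $\epsilon^{k+1}=\mu\epsilon^k$.
\STATE $x^{k+1}=\arg\min_x\big\{\nabla f(y^k)^Tx+\frac\beta2\|x-y^k\|^2+\lambda\sum_iw_i^k|x_i|\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Set $Q=A^TA/\beta$, $M=I-Q$, $c=A^Tb/\beta$ and $\nu=\lambda p/\beta$. Then $0\preceq M\preceq I$, and the iteration reads
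\begin{equation}\label{iter}
\begin{gathered}
g^k=M\big((1+\alpha)x^k-\alpha x^{k-1}\big)+c,\qquad \tau_i^k=\nu(|x_i^k|+\epsilon^k)^{p-1},\\
x_i^{k+1}=\sign(g_i^k)\max\{|g_i^k|-\tau_i^k,0\}.
\end{gathered}
\end{equation}
Each iterate is continuous in $(\alpha,b,x^0)$. For $t>0$, the substitution
\begin{equation}\label{scale}
(b,x^0,\epsilon^0,\lambda)\mapsto(tb,tx^0,t\epsilon^0,t^{2-p}\lambda)
\end{equation}
multiplies every iterate by $t$.

A point $s$ with support $\Ical$ is \emph{stationary} if $(Qs-c)_i+\nu\sign(s_i)|s_i|^{p-1}=0$ for $i\in\Ical$. The Hessian of $F/\beta$ in these coordinates is $Q_\Ical-D$, where $Q_\Ical$ is the principal submatrix and
\[
D=(1-p)\nu\diag(|s_i|^{p-2})_{i\in\Ical}.
\]
We call $s$ \emph{nondegenerate} if $Q_\Ical-D$ is nonsingular, and its \emph{index} is the number of negative eigenvalues. The origin is nondegenerate of index zero.

The next lemma is essentially contained in \cite[Sections 2 and 3]{WZW}. We include the proof because we allow $\beta=\|A\|^2$ and need uniformity in $\alpha$. Let
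\[
\psi_k=f(x^k)+\lambda\sum_i(|x_i^k|+\epsilon^k)^p+\frac\beta2\|x^k-x^{k-1}\|^2 .
\]

\begin{lemma}\label{lem.basic}
Every run has the following properties.
\begin{enumerate}
\item[(i)] $\psi_k-\psi_{k+1}\ge\frac\beta2(1-\alpha^2)\|x^k-x^{k-1}\|^2$. The iterates are bounded uniformly in $\alpha$.
\item[(ii)] There is $\varrho>0$, independent of $\alpha$, such that $|x_i^k|+\epsilon^k\le\varrho$ implies $x_i^l=0$ for all $l>k$. The sign vector of $x^k$ is eventually constant.
\item[(iii)] Every cluster point is stationary, and its nonzeros have modulus at least $\varrho$. If one cluster point is nondegenerate, the run converges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convexity of $f$ and $\beta\ge\|A\|^2$ give
\[
f(x^{k+1})-f(x^k)\le\nabla f(y^k)^T(x^{k+1}-x^k)+\tfrac\beta2\|x^{k+1}-y^k\|^2 .
\]
By concavity, the smoothed penalty increases by at most $\lambda\sum_iw_i^k(|x_i^{k+1}|-|x_i^k|)$. By strong convexity of the subproblem, these two bounds sum to at most $\frac\beta2\|x^k-y^k\|^2-\frac\beta2\|x^{k+1}-x^k\|^2$. This is the stated inequality, and it gives $\lambda\|x^k\|_p^p\le\psi_0$.

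(ii) Take $\varrho$ such that $\nu\varrho^{p-1}$ bounds all $|g_i^k|$. The implication follows from \eqref{iter} by induction. Thus each coordinate is eventually zero or satisfies $\liminf|x_i^k|\ge\varrho$. Since $x^{k+1}-x^k\to0$ by (i), the signs stabilize.

(iii) Stationarity follows by passing to the limit in \eqref{iter}. The cluster set is connected because the steps tend to zero, and a nondegenerate stationary point is isolated among those with the same signs.
\end{proof}

We write $\Ical^*(\alpha)$ for the \emph{final support}, that is, the support of $x^k$ for all large $k$. The set $\Bcal$ of breakpoints consists of those $\alpha\in[0,1)$ at which $\Ical^*$ is not locally constant. It is relatively closed.

Let $s$ be stationary with support $\Ical$. When the coordinates outside $\Ical$ stay zero, \eqref{iter} defines a map
\[
\Phi:(x_\Ical^k,x_\Ical^{k-1},\epsilon^k)\mapsto(x_\Ical^{k+1},x_\Ical^k,\epsilon^{k+1}).
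\]
It extends analytically to a neighborhood of its fixed point $(s_\Ical,s_\Ical,0)$, jointly with the parameters $(\alpha,b)$. Its eigenvalues there are $\mu$ and those of
\begin{equation}\label{W}
W=\begin{pmatrix}(1+\alpha)M_\Ical+D&-\alpha M_\Ical\\ I&0\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem.hyp}
If $s$ is nondegenerate, then $W$ has no eigenvalue of modulus one, and the number of its eigenvalues outside the unit circle equals the index of $s$.
\end{lemma}

\begin{proof}
An eigenvalue $\rho$ satisfies $\rho^2v-\rho((1+\alpha)M_\Ical+D)v+\alpha M_\Ical v=0$ for a complex unit vector $v$. Nondegeneracy excludes $\rho=1$. Multiplying by $v^*$ gives
\[
\rho^2-\rho\big((1+\alpha)\bar m+\bar d\,\big)+\alpha\bar m=0,\qquad \bar m\in[0,1],\quad \bar d\ge0 .
\]
This excludes $\rho=-1$, and a nonreal root has $|\rho|^2=\alpha\bar m<1$. Hence the number of eigenvalues outside the circle does not depend on $\alpha\in[0,1)$. For $\alpha=0$, the nonzero eigenvalues are those of $M_\Ical+D=I-(Q_\Ical-D)\succeq0$.
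\end{proof}

\section{Upper bounds on the set of breakpoints}

We first show that breakpoints can accumulate only in a limited way.

\begin{theorem}\label{thm.upper}
Fix $A$, $p$ and $\lambda$. For almost every $b$, all stationary points of \eqref{P} are nondegenerate. For each such $b$ and all $\beta,\mu,\epsilon^0,x^0$, we have:
\begin{enumerate}
\item[(i)] $\Bcal$ has finite Cantor--Bendixson rank, and is therefore countable;
\item[(ii)] if the columns of $A$ are pairwise orthogonal, then $\Bcal\cap[0,\bar\alpha]$ is finite for every $\bar\alpha<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a sign vector with support $\Ical$. The derivative of the stationarity equations with respect to $(s_\Ical,b)$ is $[\,Q_\Ical-D,\ -A_\Ical^T/\beta\,]$. A vector $v$ orthogonal to its range satisfies $A_\Ical v=0$ and then $Dv=0$, so $v=0$. The parametric form of Sard's theorem gives the first claim.

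For such $b$, each run has a limit $x^*(\alpha)$. By Lemma~\ref{lem.basic}, these limits lie in a compact set of isolated stationary points, so there are finitely many. Fix $\alpha_0$ and put $s=x^*(\alpha_0)$.

\emph{Claim. On each side of $\alpha_0$ in $[0,1)$ there is an adjacent open interval on which either $x^*(\alpha)=s$ throughout, or $F(x^*(\alpha))<F(s)$ throughout. If $s$ has index zero, the first case holds.}

Apply Lemma~\ref{lem.sm} to $\Phi$ at $s$, with parameter $\alpha$. Take $U$ and $\Theta$ so small that $U\cup\Phi(U,\Theta)$ lies in a compact neighborhood $U'$ on which $\Phi$ describes the iteration and has no other fixed point. Let $z^k(\alpha)=(x_\Ical^k,x_\Ical^{k-1},\epsilon^k)$. Choose $K$ so that $z^k(\alpha_0)\in U$ for $k\ge K$, and $|x_i^{K-2}(\alpha_0)|+\epsilon^{K-2}<\varrho$ for $i\notin\Ical$. For $\alpha$ near $\alpha_0$, the coordinates outside $\Ical$ then vanish from time $K-1$ on.

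An analytic function of $\alpha$ has constant sign on a small punctured one-sided neighborhood of $\alpha_0$. Since $\epsilon^k>0$, induction in \eqref{iter} shows that $z^K(\alpha)$ agrees on each side of $\alpha_0$ with a function analytic at $\alpha_0$. So on each side, $h(z^K(\alpha),\alpha)$ either vanishes identically or has no zeros close to $\alpha_0$. In the first case $x^*(\alpha)=s$. This case holds if the index is zero, because then $\ker P=\{0\}$.

In the second case, the run leaves $U$ at a first time $k(\alpha)>K$, and $k(\alpha)\to\infty$ as $\alpha\to\alpha_0$. The exit states accumulate only at points of $U'\setminus U$ with $\epsilon=0$, and these are not fixed points. Hence
\[
\liminf_{\alpha\to\alpha_0}\big(\|x^{k(\alpha)}-x^{k(\alpha)-1}\|^2+\|x^{k(\alpha)+1}-x^{k(\alpha)}\|^2\big)>0 .
\]
Also $\limsup\psi_{k(\alpha)}(\alpha)\le\inf_k\psi_k(\alpha_0)=F(s)$. Lemma~\ref{lem.basic}(i) now gives $F(x^*(\alpha))\le\psi_{k(\alpha)+2}(\alpha)<F(s)$ near $\alpha_0$. This proves the claim.

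(i) Let $\widetilde\Bcal\supset\Bcal$ be the closed set where $x^*$ is not locally constant. By the claim, each point of $\widetilde\Bcal$ is a strict local maximizer of $F(x^*(\cdot))$ on $\widetilde\Bcal$. Removing the isolated points therefore removes all points with the smallest value. The same applies to what remains, and there are finitely many values.

(ii) The iteration splits into $n$ scalar ones, each with nondegenerate stationary points, so let $n=1$. A nonzero stationary point has the sign of $c$ and solves $Q|s|+\nu|s|^{p-1}=|c|$. The left side is strictly convex in $|s|$, so at most one solution has positive index. By the claim, all points of $\widetilde\Bcal$ have this limit. As they are strict local maximizers, they are isolated. A closed discrete subset of $[0,\bar\alpha]$ is finite.
\end{proof}

\section{Infinitely many breakpoints}\label{sec.lower}

When $\nu$ is small, \eqref{iter} is nearly linear away from the coordinate hyperplanes. Near $x_j=0$, however, the threshold $\tau_j$ falls from a very large value to almost zero. Suppose a variation of $\alpha$ moves $x_j^k$ across this region. We show that the coordinate can then be held near zero for any long time, and released with any prescribed fraction of a full step. One particular fraction sends coordinate $j+1$ to zero, and the process repeats.

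We use only the first $d\ge2$ columns of $A$, assumed linearly independent, and identify $\R^d$ with the vectors supported in $[d]$. From now on, $Q$ and $M$ denote the leading $d\times d$ blocks, so that $0\preceq M\prec I$. Let
\[
L(u,u')=M\big((1+\alpha)u-\alpha u'\big).
\]
For $i,j\in[d]$ and $q\ge2$, define a sequence whose $i$th entry is frozen after step $q$:
\begin{equation}\label{xi}
\xi^{-1}=\xi^0=-Q^{-1}e_j,\qquad
\xi^{k+1}=\begin{cases}L(\xi^k,\xi^{k-1}),&0\le k<q,\\ \Pi_iL(\xi^k,\xi^{k-1})+\xi_i^qe_i,&k\ge q.\end{cases}
\end{equation}

\begin{definition}
The $d$ columns are \emph{admissible} if they are linearly independent and, for all $i,j,q$, none of the following polynomials in $\alpha$ is identically zero:
\begin{equation}\label{adm}
\xi_j^k-\xi_j^0\ \ (k\ge1),\qquad \xi_i^q-\xi_i^k\ \ (0\le k<q),\qquad L_i(\xi^k,\xi^{k-1})-\xi_i^q\ \ (k\ge q),\qquad \xi_i^q .
\end{equation}
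\end{definition}

\begin{lemma}\label{lem.adm}
\begin{enumerate}
\item[(i)] Any two linearly independent, nonorthogonal columns are admissible.
\item[(ii)] Fix $\beta$ and $2\le d\le\min\{m,n\}$. For almost every $A$ with $\|A\|^2\le\beta$, the first $d$ columns are admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that all entries of $M$ are positive, and take $\alpha=0$. The first increment of \eqref{xi} is $\xi^1-\xi^0=e_j$. Each later increment is the previous one multiplied by $M$ or by $\Pi_iM$. So all increments are nonnegative, and $\xi^q-\xi^{q-1}=M^{q-1}e_j$ is positive. Thus the first two expressions in \eqref{adm} are positive. The third equals $(M(\xi^k-\xi^{q-1}))_i>0$. The fourth equals $-\sum_{l\ge q}(M^l)_{ij}<0$.

(i) Here $M_{12}\ne0$, and $M\succeq0$ forces $M_{11},M_{22}>0$. Changing the sign of a column changes \eqref{adm} only by signs, so we may assume $M_{12}>0$.

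(ii) At $\alpha=0$, the expressions \eqref{adm} are countably many rational functions of $A$. None is identically zero, since every positive definite $d\times d$ matrix is the Gram matrix of $d$ vectors in $\R^m$.
\end{proof}

We can now state the main lower bound.

\begin{theorem}\label{thm.lower}
Let the first $d\ge2$ columns of $A$ be admissible, and let $J\subset(0,1)$ be an open interval. There is $\Lambda=\Lambda(A,\beta,p,d,J)$ such that, whenever $\lambda\ge\Lambda(\epsilon^0)^{2-p}$, the following hold for all $\mu$ and all $(b,x^0)$ in a nonempty open subset of $\R^m\times\R^n$.
\begin{enumerate}
\item[(i)] $J$ contains infinitely many disjoint intervals, each of which contains an interval with $\Ical^*=[d]$ and an interval with $\Ical^*=[d-1]$.
\item[(ii)] $\Bcal^{(d-1)}\cap J\ne\emptyset$.
\item[(iii)] As $N\to\infty$, the function $\alpha\mapsto\|x^N\|_0$ changes its value at least $(1-o(1))N^{d-1}/(d-1)!$ times on $J$.
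\end{enumerate}
\end{theorem}

By (ii), the rank in Theorem~\ref{thm.upper}(i) has no bound independent of the dimension. Theorem~\ref{thm.upper}(ii), Lemma~\ref{lem.adm}(i) and Theorem~\ref{thm.lower} also give an exact criterion.

\begin{corollary}
Let the columns of $A$ be pairwise linearly independent, and fix $p,\beta,\mu,\epsilon^0$ and $\bar\alpha\in(0,1)$. The set $\Bcal\cap[0,\bar\alpha]$ is finite for every $\lambda>0$ and almost every $(b,x^0)$ if and only if the columns of $A$ are pairwise orthogonal.
\end{corollary}

\subsection{Reference trajectories}

For $a\in\R^d$, let $T(u,u')=a+L(u-a,u'-a)$. This is the step \eqref{iter} for $b=Aa$ without thresholding. We use the \emph{free} recursion $u^{k+1}=T(u^k,u^{k-1})$ and the \emph{$j$-clamped} recursion $u^{k+1}=\Pi_jT(u^k,u^{k-1})$.

Both are exponentially stable. Indeed, their eigenvalues solve $\rho^2-(1+\alpha)\bar m\rho+\alpha\bar m=0$, where $\bar m\in[0,1)$ is an eigenvalue of $M$ or of $\Pi_jM\Pi_j$. This polynomial is positive at $\pm1$ and has constant term in $[0,1)$, so its roots lie inside the unit circle. The free recursion converges to $a$. The clamped one converges to
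\[
s^j=a-\phi_jQ^{-1}e_j,\qquad\text{where }\ \phi_j=a_j/(Q^{-1})_{jj},
\]
because $s^j_j=0$ and $T(s^j,s^j)=s^j+\phi_je_j$.

A state $(u^0,u^{-1})$ is \emph{$j$-regular} if $u_j^0=0$ and, along the $j$-clamped recursion, the numbers $u_i^k$ $(i\ne j)$ and $T_j(u^k,u^{k-1})$, $k\ge0$, are bounded away from zero. The \emph{release} of coordinate $j$ with fraction $\sigma$ is the free trajectory $r^{j,k}(\sigma)$ with
\[
r^{j,0}=s^j,\qquad r^{j,1}=s^j+\sigma\phi_je_j .
\]

\begin{lemma}\label{lem.ref}
Let the columns be admissible and let $\delta>0$. For all but countably many $\alpha=\alpha_0\in(0,1)$, there are $a,u^0\in\R^d$, an integer $q\ge2$ and $\sigma_1,\dots,\sigma_d\in(0,1)$ such that $a$ has no zero entries, $a_1>0$, $|a_2|\le\delta a_1$, and the following hold.
\begin{enumerate}
\item[(i)] On the free trajectory with $u^{-1}=u^0$, the vectors $u^0,u^1$ have no zero entries, the state $\bar z^1:=(u^2,u^1)$ is $1$-regular, and $(M(u^1-u^0))_1\ne0$.
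\item[(ii)] For $j<d$, the vectors $r^{j,k}(\sigma_j)$, $1\le k<q$, have no zero entries, and the state $\bar z^{j+1}:=(r^{j,q}(\sigma_j),r^{j,q-1}(\sigma_j))$ is $(j+1)$-regular. The affine function $\sigma\mapsto r_{j+1}^{j,q}(\sigma)$ is nonconstant.
\item[(iii)] The entries of $r^{d,k}(\sigma_d)$, $k\ge1$, are bounded away from zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\alpha_0$ outside the zeros of the polynomials \eqref{adm}. Let $\xi^{j,k}$ be the sequence \eqref{xi} with no entry frozen. Then $\xi^{j,k}\to0$, and
\begin{equation}\label{rel}
r^{j,k}(\sigma)=a+\phi_j\big(\sigma\xi^{j,k}+(1-\sigma)\xi^{j,k-1}\big).
\end{equation}

For $j<d$, define $\sigma_j$ by $r_{j+1}^{j,q}(\sigma_j)=0$. This is possible when $a_j\ne0$, since $\xi_{j+1}^{j,q}\ne\xi_{j+1}^{j,q-1}$. Let $\Omega$ be the open set of vectors $a$ without zero entries for which $a_1>0$ and $\sigma_1,\dots,\sigma_{d-1}\in(0,1)$. Choosing the entries successively shows that $\Omega\ne\emptyset$. Fix $q$ so large that $|a_2|\le\delta a_1$ on $\Omega$, which is possible by \eqref{rel}. Put $u^0=a+\theta\xi^{1,0}$ with $\theta=-a_1/\xi_1^{1,2}$. Then $u_1^2=0$. Moreover $(M(u^1-u^0))_1=\theta M_{11}$, which is nonzero because $\xi_1^{1,2}-\xi_1^{1,1}=(1+\alpha_0)M_{11}$.

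We show that each remaining quantity required to be nonzero is a nontrivial linear form in $a$.

In (ii), both $\phi_j$ and $\phi_j\sigma_j$ are linear in $(a_j,a_{j+1})$. So the trajectory, including its clamped continuation, differs from $a$ by a linear function of $(a_j,a_{j+1})$. An entry $l\notin\{j,j+1\}$ therefore contains $a_l$ with coefficient one. For the other quantities, evaluate at a vector $a$ with $\phi_j=\sigma_j=1$. The trajectory is then $a+\xi^k$, with $\xi^k$ given by \eqref{xi} for $i=j+1$, and $a_j=-\xi_j^0$, $a_i=-\xi_i^q$. Up to sign, entry $j$, entry $i$ before step $q$, and the values of $T_i$ from step $q$ on are the first three expressions in \eqref{adm}.

In (i), the trajectory differs from $a$ by a linear function of $a_1$. The same argument applies, with $\theta=1$, $i=j=1$ and $q=2$ in \eqref{xi}.

In (iii), entry $l\ne d$ contains $a_l$ with coefficient one. Entry $d$ equals $\phi_d$ times
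\[
\sigma_d(\xi_d^{d,k}-\xi_d^{d,0})+(1-\sigma_d)(\xi_d^{d,k-1}-\xi_d^{d,0}).
\]
By \eqref{adm}, we can fix $\sigma_d\in(0,1)$ so that all these factors are nonzero.

Finally, the limits $a_l$, $s_l^j$ $(l\ne j)$ and $\phi_j$ of these sequences are nontrivial linear forms. Choose $a\in\Omega$ outside the countably many resulting hyperplanes. Each sequence then has no zero term and a nonzero limit, so it is bounded away from zero.
\end{proof}

\subsection{Holding and releasing a coordinate}

Fix the objects of Lemma~\ref{lem.ref} with $\alpha_0\in J$. The map $T$ now always refers to $(\alpha_0,a)$. Let $2\gamma>0$ be a lower bound for the moduli of the trajectory entries and values of $T_j$ that the lemma makes nonzero. Call a state $z^k=(x^k,x^{k-1})\in\R^{2n}$ \emph{close} if it is within distance one of a state of these trajectories or their clamped continuations. Let $G\ge1$ bound $\|g^k\|_\infty$ for all close states, $\alpha\in[0,1]$ and $\|b-Aa\|\le1$.

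Let $\eta>0$ be small, put $\varrho_0=(\nu/G)^{1/(1-p)}$, and assume
\begin{equation}\label{par}
\nu\le\eta^{2-p},\qquad \epsilon^0\le\varrho_0/2,\qquad \|b-Aa\|\le\eta,\qquad \|x^0-u^0\|\le\varrho_0/2 .
\end{equation}
Note that $\varrho_0<\eta$. Constants in $O(\cdot)$ will not depend on $\eta,\nu,\epsilon^0,\mu$ or time. For a close state, \eqref{iter} gives two rules:
\begin{equation}\label{rules}
|x_i^k|\ge\eta\ \Longrightarrow\ |x_i^{k+1}-g_i^k|\le\tau_i^k\le\eta,
\qquad\quad
|x_i^k|\le\varrho_0/2\ \Longrightarrow\ x_i^{k+1}=0 .
\end{equation}
Hence $x^1$ and $x^2$ are supported in $[d]$, and for $|\alpha-\alpha_0|$ small,
\[
x^1=u^1+O(\eta),\qquad x^2=u^2+(\alpha-\alpha_0)M(u^1-u^0)+O(\eta).
\]
By Lemma~\ref{lem.ref}(i), we can fix a constant $C_0$ such that, on
\[
J_\eta=[\alpha_0-C_0\eta,\alpha_0+C_0\eta]\subset J,
\]
the entry $x_1^2$ exceeds $\eta$ at one endpoint and is below $-\eta$ at the other. We consider only $\alpha\in J_\eta$. Then $z^2=\bar z^1+O(\eta)$. For close states supported in $[d]$, the first $d$ entries of $g^k$ equal $T(x^k,x^{k-1})+O(\eta)$.

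A run \emph{enters stage $j$ at time $K$} if $x^K$ and $x^{K-1}$ are supported in $[d]$ and $\|z^K-\bar z^j\|\le\sqrt\eta$. It is then \emph{held up to $k$} if $|x_j^l|\le\eta$ for $K\le l\le k$.

Consider a continuous one-parameter family of pairs $(\alpha,b)$ satisfying these restrictions. A compact parameter interval is a \emph{$j$-interval with time $K$} if all its runs enter stage $j$ at time $K$, and $|x_j^K|$ maps it onto $[0,\eta]$.

\begin{lemma}\label{lem.hold}
For every sufficiently small $\eta$, there is an integer $k_0$ for which the following hold. In each part, the runs enter stage $j$ at time $K$.
\begin{enumerate}
\item[(i)] Let a run be held up to $k$, and let $K\le l\le k$. Then $z^l$ is close and supported in $[d]$, $|x_i^l|\ge\gamma$ for $i\in[d]\setminus\{j\}$, and $|g_j^l|\ge\gamma$. If $l\ge K+k_0$, then $z^l=(s^j,s^j)+O(\eta)$. If $|x_j^k|=\eta$, then $|x_j^{k+1}|>\eta$.
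\item[(ii)] Let all runs of an interval $E$ be held up to $k\ge K+k_0$. Suppose $|x_j^k|=\eta$ at one point of $E$ and $|x_j^{k+1}|\le\eta$ at another. If $j<d$, then $E$ contains a $(j+1)$-interval with time $k+q$ on which $|x_j^{k+1}|>\eta$. If $j=d$, then $E$ contains an interval on which $x^l$ has support $[d]$ for all $l\ge K$.
\item[(iii)] For every $k\ge K$, a $j$-interval contains an interval whose runs are held up to $k$ and which $|x_j^k|$ maps onto $[0,\eta]$.
\item[(iv)] A $j$-interval contains an interval on which $x^l$ has support $[d]\setminus\{j\}$ for all $l>K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\bar u^l$ be the clamped trajectory whose state at time $K$ is $\bar z^j$. While the run is held and satisfies the stated bounds, \eqref{rules} shows that it obeys the clamped recursion up to an error $O(\eta)$ per step. Exponential stability gives
\[
\|z^l-(\bar u^l,\bar u^{l-1})\|=O\big(\eta+\omega^{l-K}\sqrt\eta\big)
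\]
for a fixed $\omega\in(0,1)$. For small $\eta$, this estimate and $j$-regularity imply the stated bounds at the next time, so they hold by induction. Choose $k_0$ so that the decaying term and the distance from the clamped trajectory to its limit are at most $\eta$ after $k_0$ steps. If $|x_j^k|=\eta$, then \eqref{rules} gives $|x_j^{k+1}|\ge\gamma-\eta>\eta$.

(ii) Define the continuous function $\sigma=x_j^{k+1}/\phi_j$ on $E$. By (i), the first $d$ entries of $g^k$ are $s^j+\phi_je_j+O(\eta)$. Hence \eqref{rules} gives
\[
z^{k+1}=(r^{j,1}(\sigma),r^{j,0})+O(\eta).
\]
At the two given points, $\sigma=1+O(\eta)$ and $\sigma=O(\eta)$, respectively. Choose a compact subinterval that $\sigma$ maps onto $[\sigma_j-\eta^{3/4},\sigma_j+\eta^{3/4}]$. On it, $|x_j^{k+1}|>\eta$.

If $j<d$, then Lemma~\ref{lem.ref}(ii) and \eqref{rules} give $x^{k+l}=r^{j,l}(\sigma)+O(\eta)$ for $1\le l\le q$. So $z^{k+q}=\bar z^{j+1}+O(\eta^{3/4})$, and these runs enter stage $j+1$. The entry $x_{j+1}^{k+q}$ equals a nonzero constant times $\sigma-\sigma_j$, plus $O(\eta)$. Its range thus contains $[-\eta,\eta]$, which yields the $(j+1)$-interval.

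If $j=d$, use Lemma~\ref{lem.ref}(iii) and the stability of the free recursion. As in (i), induction gives $x^{k+l}=r^{d,l}(\sigma_d)+O(\eta^{3/4})$ for all $l\ge1$, so no entry in $[d]$ vanishes after time $k$. None vanishes between $K$ and $k$ either, because zeros persist by \eqref{rules}.

(iii) Suppose such an interval is given for $k$. Where $x_j^k=0$ we have $x_j^{k+1}=0$, and where $|x_j^k|=\eta$ we have $|x_j^{k+1}|>\eta$. So $|x_j^{k+1}|$ maps a subinterval onto $[0,\eta]$.

(iv) Take a subinterval on which $|x_j^K|\le\varrho_0/2$. By (i), \eqref{rules} and induction, $x_j^l=0$ for all $l>K$. These runs are held forever, and (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Fix $\eta$ as in Lemma~\ref{lem.hold}, and fix $\nu\le\eta^{2-p}$. By \eqref{scale}, it suffices to treat this $\nu$ and all $\epsilon^0\le\varrho_0/2$; the constant is then $\Lambda=\beta\nu p^{-1}(\varrho_0/2)^{p-2}$. The set of $(b,x^0)$ satisfying \eqref{par} has nonempty interior. Fix such a pair and use $\alpha$ as the parameter. By the choice of $C_0$, the interval $J_\eta$ contains a $1$-interval with time $2$.

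Let $j<d$. By Lemma~\ref{lem.hold}(ii) and (iii), a $j$-interval with time $K$ contains a $(j+1)$-interval with time $k+q$ for every $k\ge K+k_0$. On that interval, $k+1$ is the first time after $K$ at which $|x_j|>\eta$. Different values of $k$ therefore give disjoint intervals. By Lemma~\ref{lem.hold}(ii)--(iv), a $d$-interval with time $K$ contains two intervals on which all iterates after time $K$ have support $[d]$ and $[d-1]$, respectively. This proves (i).

Every $d$-interval meets $\Bcal$. A $j$-interval with $j<d$ is compact and contains infinitely many disjoint $(j+1)$-intervals. By downward induction, it meets $\Bcal^{(d-j)}$. Taking $j=1$ proves (ii).

The construction gives disjoint $d$-intervals indexed by nonnegative integers $l_1,\dots,l_{d-1}$, with times $2+\sum_j(k_0+q+l_j)$. The function $\|x^N\|_0$ is nonconstant on each one whose time is less than $N$. Counting them proves (iii).
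\end{proof}

\section{Choosing $\alpha$ from samples}

Infinitely many breakpoints do not by themselves prevent tuning, since different instances might oscillate together. We now show that they can oscillate independently. The frequency is set by the unstable eigenvalue of a saddle, and this eigenvalue varies with $b$.

\begin{theorem}\label{thm.shatter}
Let the first two columns of $A$ be linearly independent and nonorthogonal. Let $J\subset(0,1)$ be an open interval and let $\delta>0$. There is $\Lambda=\Lambda(A,\beta,p,J,\delta)$ with the following property. For every $\mu$ and $\lambda\ge\Lambda(\epsilon^0)^{2-p}$, there are a point $x^0$, coefficients $\alpha_1,\alpha_2,\ldots\in J$ and a compact set $V\subset\{v\in\R^2:0<|v_2|\le\delta|v_1|\}$ such that, for every set $S$ of positive integers, some $b=Av$ with $v\in V$ satisfies
\[
\Ical^*(\alpha_l)=\{1\}\quad\text{for }l\in S,\qquad \Ical^*(\alpha_l)=\{1,2\}\quad\text{for }l\notin S .
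\]
\end{theorem}

\begin{proof}
Use Section~\ref{sec.lower} with $d=2$, with $\delta/2$ in Lemma~\ref{lem.ref}, and with $x^0=u^0$ and $b=Av$ for $v$ near $a$. Choose $\alpha_0$ so that also
\[
\chi:=M_{12}\big(\alpha_0-(1+\alpha_0)\tr M\big)\ne0 ;
\]
this excludes at most one value. Fix $\eta$ small, and then $\nu$ sufficiently small. By \eqref{scale}, it suffices to treat $\epsilon^0\le\varrho_0/2$.

All runs with $\alpha\in J_\eta$ enter stage $1$ at time $2$. Call a run \emph{balanced up to $k$} if $0<|x_1^l|\le\eta$ for $2\le l\le k$. Its iterates $x^1,\dots,x^k$ are then locally analytic in $(\alpha,v)$. Since $\phi_1>0$, we also have $x_1^l>0$ for $k_1\le l\le k$, where $k_1:=k_0+3$.

\emph{Step 1: derivatives grow along balanced runs.}
Differentiate \eqref{iter} in a direction $(\dot\alpha,\dot v)$. For $l<k$,
\begin{equation}\label{var}
\dot x^{l+1}=L(\dot x^l,\dot x^{l-1})+D^l\dot x^l+\dot\alpha M(x^l-x^{l-1})+Q\dot v ,
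\end{equation}
where $\dot x^0=\dot x^{-1}=0$, the map $L$ uses the actual $\alpha$, and $D^l$ is diagonal with
\[
D_{ii}^l=\sign(x_i^lx_i^{l+1})\,(1-p)\,\nu^{-1/(1-p)}(\tau_i^l)^{(2-p)/(1-p)} .
\]
Entries of modulus at least $\gamma$ have thresholds $O(\nu)$, so $D^1$ and $D_{22}^l$ are $O(\nu)$. For $2\le l<k$, we have $\tau_1^l=|g_1^l|-|x_1^{l+1}|\in[\gamma/2,G]$. Thus $|D_{11}^l|$ is of exact order $\nu^{-1/(1-p)}$.

We use two kinds of directions. For $(\dot\alpha,\dot v)=(1,0)$, we get $\dot x_1^2=(M(u^1-u^0))_1+O(\eta)$. For $\dot\alpha=0$ and $\|\dot v-e_2\|\le\eta$, we get $\dot x_1^2=\chi+O(\eta)$, because
\[
\big((I+(1+\alpha_0)M)Q\big)_{12}=\big(\alpha_0M-(1+\alpha_0)M^2\big)_{12}=\chi .
\]
Put $N_l=1+\|\dot x^l\|+\|\dot x^{l-1}\|$. In both cases, $|\dot x_1^2|\ge\kappa N_2$ for a constant $\kappa\in(0,1/2)$ independent of $\eta$ and $\nu$. By \eqref{var},
\[
\dot x_1^{l+1}=D_{11}^l\dot x_1^l+O(N_l),\qquad N_{l+1}\le|\dot x_1^{l+1}|+O(N_l).
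\]
For small $\nu$, induction therefore gives
\begin{equation}\label{cone}
|\dot x_1^l|\ge\kappa N_l\quad(2\le l\le k),\qquad
\dot x_1^{l+1}=\big(D_{11}^l+O(1)\big)\dot x_1^l\quad(2\le l<k).
\end{equation}
In particular, $|\dot x_1^l|$ at least doubles at each step, and its sign is constant from time $k_1$ on.

\emph{Step 2: an arc of observations whose runs converge to saddles.}
Let $v=a$. By Lemma~\ref{lem.hold}(iii), for every $k$ some $\alpha\in J_\eta$ gives a run held up to $k$ with $|x_1^k|=\eta$. By \eqref{rules}, this run has $|x_1^l|>\varrho_0/2$ for $2\le l\le k$. A limit point $\alpha_*$ of these coefficients gives a run that is balanced forever. It lies in the interior of $J_\eta$, by the choice of $C_0$. Along this run $\tau_1^l\ge\gamma/2$, so $|x_1^l|$ stays in a compact subset of $(0,\eta)$.

At any cluster point $s$ of the run, $D_{11}$ is large and $D_{22}=O(\nu)$. Hence $s$ is nondegenerate of index one, and the run converges to $s$. By Gershgorin's theorem, the unstable eigenvalue of \eqref{W} is $\rho=D_{11}+O(1)$. With $\vartheta=1+\alpha_*-\alpha_*/\rho$, the characteristic equation is
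\begin{equation}\label{char}
D_{11}=\rho-\vartheta M_{11}-\frac{\vartheta^2M_{12}^2}{\rho-\vartheta M_{22}-D_{22}} .
\end{equation}
The stationarity equations express $v$ as an analytic function of $s$, with invertible derivative $I-Q^{-1}D$. The right side of \eqref{char} has positive derivative in $\rho$, and $D_{11}$ is a strictly monotone analytic function of $s_1$ with nonzero derivative. So $(\rho,s_2)$ are analytic local coordinates for $v$ near $a$.

Differentiate with $\dot\rho=0$ and $\dot s_2=1$. Then \eqref{char} gives $\dot D_{11}=O(\nu)$. Since $\dot D_{11}=-(2-p)D_{11}\dot s_1/s_1$, we obtain $D\dot s=O(\nu)$ and $\dot v=e_2+O(\nu)$. Step 1 applies to this direction, so the derivatives $\dot x^l$ are unbounded.

Apply Lemma~\ref{lem.sm} at $s$ with parameter $v$, keeping $\alpha=\alpha_*$. For a large fixed $K$, set $H(v)=h((x^K,x^{K-1},\epsilon^K),v)$. By Lemma~\ref{lem.hyp}, this analytic function takes values in a one-dimensional space, and $H(a)=0$. Suppose $\partial H/\partial s_2$ vanished at $a$. The derivative of the run would then agree with that of the corresponding orbit $Z$ at time $K$, and hence at all later times. It would be bounded, a contradiction.

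The implicit function theorem now gives an arc $t\mapsto v(t)$ through $a$, defined on a compact interval $E_0$, on which $H=0$ and $\rho=t$. By continuity of $Z$ in $\ell^\infty$, we may shorten $E_0$ so that all runs at $(\alpha_*,v(t))$ are balanced forever. We may also assume that $\partial_\alpha x_1^{k_1}$ has one sign along the arc. Suppose it is positive. Otherwise, use the left side of $\alpha_*$ in what follows. Put $V=v(E_0)$, with $E_0$ short enough that $0<|v_2|\le\delta|v_1|$ on $V$.

\emph{Step 3: the exit time.}
Let $k_{\rm out}(t,\alpha)$ be the first $l\ge2$ with $|x_1^l|>\eta$. We claim that, for each fixed $t\in E_0$,
\begin{equation}\label{exit}
k_{\rm out}(t,\alpha)=(1+o(1))\,\frac{\log\big(1/(\alpha-\alpha_*)\big)}{\log t}\qquad\text{as }\alpha\downarrow\alpha_* .
\end{equation}

Dots now denote $\partial_\alpha$, and $s$ and $W$ refer to $v(t)$. Let $B_k\subset J_\eta$ be the largest interval with left endpoint $\alpha_*$ on which all runs are balanced up to $k$. On $B_k$, the derivatives $\dot x_1^l$, $k_1\le l\le k$, are positive. Since $\dot x_1^k\ge\kappa2^{k-2}$, the right endpoint $\hat\alpha_k$ tends to $\alpha_*$.

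For large $k$, the conditions $0<|x_1^l|<\eta$ with $l\le k_1$ hold near all of $B_k$. The later entries increase on $B_k$ and so remain positive. Maximality then forces $x_1^l(\hat\alpha_k)=\eta$ for some $l\le k$, and Lemma~\ref{lem.hold}(i) forces $l=k$. Thus
\begin{equation}\label{int}
\int_{\alpha_*}^{\hat\alpha_k}\dot x_1^k\,d\alpha=\eta-x_1^k(\alpha_*)\longrightarrow\eta-s_1>0 .
\end{equation}
Wherever $x_1^{k+1}=\eta$ on $B_k$, its derivative is positive by \eqref{cone}. It follows that
\begin{equation}\label{piece}
k_{\rm out}(t,\alpha)=k+1\qquad\text{for }\hat\alpha_{k+1}<\alpha\le\hat\alpha_k .
\end{equation}

By \eqref{cone} and \eqref{int}, $\|x^l(\alpha)-x^l(\alpha_*)\|\le\kappa^{-1}2^{l-k}\eta$ for $\alpha\in B_k$ and $k_1\le l\le k$. So the coefficient matrix of \eqref{var}, acting on $(\dot x^l,\dot x^{l-1})$, tends to $W$ as $\min\{l,k-l\}\to\infty$, uniformly on $B_k$.

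All columns of $W$ except the first are $O(1)$. Its left eigenvector for the eigenvalue $t$ can therefore be written as $\pi=e_1^T+O(1/t)$. For small $\nu$, \eqref{cone} shows that $Y_l=\pi(\dot x^l,\dot x^{l-1})$ lies between $\dot x_1^l/2$ and $2\dot x_1^l$. The inhomogeneous term of \eqref{var} is bounded, while $Y_l\to\infty$. Hence $Y_{l+1}/Y_l\to t$ uniformly as $\min\{l,k-l\}\to\infty$. For $l\ge k_1$, these ratios also lie in a fixed compact subset of $(0,\infty)$. Multiplying them gives $\dot x_1^k=t^{k+o(k)}$ uniformly on $B_k$. Now \eqref{int} yields $\hat\alpha_k-\alpha_*=t^{-k+o(k)}$, and \eqref{piece} gives \eqref{exit}.

\emph{Step 4: both supports occur on every subarc.}
Let $[t_1,t_2]\subset E_0$, and fix $\alpha>\alpha_*$ sufficiently close to $\alpha_*$. By continuity and compactness, all runs with $t\in[t_1,t_2]$ are held up to $k_1$. By \eqref{exit},
\[
k_{\rm out}(t_1,\alpha)\ge k_{\rm out}(t_2,\alpha)+2 .
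\]
Let $k$ be the minimum of $k_{\rm out}(\cdot,\alpha)$ on $[t_1,t_2]$. At $t_1$, we have $|x_1^k|<\eta$ and $|x_1^{k+1}|\le\eta$. Let $t'$ be the first point of $[t_1,t_2]$ at which $|x_1^k|=\eta$. The interval $[t_1,t']$ satisfies the hypotheses of Lemma~\ref{lem.hold}(ii) for the family $t\mapsto(\alpha,Av(t))$, so it contains a $2$-interval. By parts (ii)--(iv) of that lemma, it contains one compact interval with final support $\{1\}$ and another with final support $\{1,2\}$.

Start with $E_0$ and proceed inductively. At stage $l$, choose one $\alpha_l$ for which Step 4 applies to all $2^{l-1}$ current intervals, and replace each by its two subintervals. A set $S$ selects a nested sequence of compact intervals. Any common point $t$ gives the required $b=Av(t)$.
\end{proof}

In the language of \cite{GR}, a \emph{tuning rule} is a possibly randomized map from $N$ training pairs $(b,x_{\rm true})$ to a coefficient in $[0,1)$. A coefficient \emph{recovers} a pair if the final support for $b$ equals the support of $x_{\rm true}$.

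\begin{corollary}\label{cor.tune}
Let $A$ and $J$ be as in Theorem~\ref{thm.shatter}, and let $\delta>0$. If $\lambda/(\epsilon^0)^{2-p}$ is sufficiently large, then for each $\mu$ there is an initial point $x^0$ with these properties.
\begin{enumerate}
\item[(i)] For every $N$, there are observations $b_1,\dots,b_N$ on which the coefficients in $J$ produce all $2^N$ patterns of final supports $\{1\}$ and $\{1,2\}$. So the functions $b\mapsto|\Ical^*(\alpha)|$, $\alpha\in J$, form a class of infinite pseudo-dimension.
\item[(ii)] For every $N$ and every tuning rule, there is a finitely supported distribution of pairs with $\|x_{\rm true}\|_0\le2$ and $\|b-Ax_{\rm true}\|\le\delta\|b\|$ such that some $\alpha\in J$ recovers every pair, while the rule, trained on $N$ independent samples, recovers a fresh pair with probability at most $\frac12+\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
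Apply Theorem~\ref{thm.shatter} with its $\delta$ reduced so that $\|Av-v_1Ae_1\|\le\delta\|Av\|$ on $V$.

(i) Index the first $2^N$ coefficients by the subsets $B\subset[N]$. For each $i\in[N]$, choose $b_i=Av^i$, $v^i\in V$, whose final support at $\alpha_B$ is $\{1\}$ if $i\in B$ and $\{1,2\}$ otherwise.

(ii) We use the standard no-free-lunch argument \cite[Chapter 5]{SSBD}. Take $N'\ge N/\delta$ observations from (i). Label each $b_i$ by $x_{\rm true}=v^i$ or $x_{\rm true}=v_1^ie_1$, using independent fair coins, and take the uniform distribution on the resulting pairs. For every labeling, (i) supplies a coefficient that recovers all pairs. With probability at least $1-\delta$, a fresh observation is absent from the training sample. Its label is then independent of the rule's output, so it is recovered with probability at most $1/2$. The success probability averaged over labelings is thus at most $\frac12+\delta$, and the same bound holds for some labeling.
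\end{proof}

\end{document}
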